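# The Cost of Sparse Deviations for Fourier Compressed Sensing using Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal that differs in $l$ coordinates from the output of a generative model with $k$ latent variables can be recovered from about $k+l$ Gaussian measurements. Medical scanners, however, measure Fourier coefficients. We show that the additive bound is false for such measurements, even for linear generators, where each component alone can be sampled at a near-optimal rate. For all $a,b\in(0,1)$, some model on $\mathbb R^n$ with $k\le n^a$ and $l\le n^b$ requires $n^{\max(a,b)+\Omega(1)}$ Fourier samples for stable recovery, even if they are chosen adaptively and off the grid. Conversely, about $kl$ samples and a convex decoder suffice for every linear generator. Together these results determine exactly which exponents admit the Gaussian rate. The obstruction is non-rigidity of the Fourier matrix, which coherence does not detect: a single random orthonormal basis attains the additive bound for all linear generators simultaneously, and a corresponding bound for all ReLU generators of a given architecture.

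## 1 Introduction

The designer of an imaging system rarely gets to choose arbitrary measurements. A magnetic resonance scanner returns values of a Fourier transform, and a single-pixel camera typically displays Walsh–Hadamard patterns. Compressed sensing applies to these instruments because the restriction costs little for sparse signals. Up to logarithms, an $l$-sparse vector is determined by $l$ Fourier samples, just as it is by $l$ Gaussian measurements (Haviv & Regev, 2016).

Bora et al. (2017) replaced sparsity by the range of a learned generator $G:\mathbb R^k\to\mathbb R^n$. Since signals seldom lie in that range, Dhar, Grover and Ermon (2018) introduced Sparse-Gen, which recovers signals $G(z)+\nu$ with an $l$-sparse deviation $\nu$. They proved that for Gaussian measurements the costs of the two components add.

Does this conclusion hold for the scanner that motivates it? The most favorable case is a linear generator, such as a principal component model. Its range can be recovered from $O(k\log k)$ suitably chosen Fourier samples (Cohen & Migliorati, 2017). The deviation is equally easy on its own. Moreover, we only want the sum, so no ambiguity between the components needs to be resolved.

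We prove that the answer is nevertheless no. Fourier sampling loses a power of $n$ whenever $k$ and $l$ are fixed powers of $n$ with exponents strictly between 0 and 1. It can even require $\Omega(n/\log n)$ samples for a model with $k\le n^{0.01}$ on which Gaussian measurements compress by a power of $n$. These bounds allow unlimited computation, knowledge of the generator, and any fixed polynomial signal-to-noise ratio.

Two positive results locate the failure. First, a reweighted Sparse-Gen program recovers every linear model from about $kl$ Fourier samples, with no incoherence assumption on the generator. Second, for a generic orthonormal basis, about $k+l$ rows suffice, even if the generator is chosen after the basis. This second result extends to deep networks.

## 2 Preliminaries

Coordinates are indexed by $0,\dots,n-1$, with $n$ sufficiently large, and $k,l\ge1$. Logarithms are natural, and $H$ is the binary entropy in bits. We write $\chi(\theta)=\exp(2\pi\mathrm i\theta)$, and $|\theta|_{\mathbb T}$ for the distance from $\theta$ to the nearest integer. The constant $C$ may change between occurrences.

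**Sparse deviations.** Let $\Sigma_l$ be the set of $l$-sparse vectors in $\mathbb R^n$ and let $S_G$ be the range of $G$. Following Dhar et al., put
$$S_{l,G}=S_G+\Sigma_l,\qquad \sigma_{l,G}(x)=\inf_{x'\in S_{l,G}}\|x-x'\|_1 .$$
A generator is *linear* if $G(z)=Bz$ for some $B\in\mathbb R^{n\times k}$. We then denote its range by $U$.

**Measurements.** A Fourier sample is a value $\widehat x(\theta)=\sum_u x_u\chi(-u\theta)$. For an orthogonal matrix $F$ with rows $F_t$, a sample is a value $\sqrt n\langle F_t,x\rangle$, and the *coherence* is $\mu=\sqrt n\max|F_{tu}|$. Each sample is observed with an error of modulus at most a known $\epsilon>0$.

The Hartley matrix, with entries $(\cos+\sin)(2\pi tu/n)/\sqrt n$, is orthogonal and has $\mu\le\sqrt2$. Each of its samples can be computed from one Fourier sample with error at most $\sqrt2\epsilon$. Upper bounds for real orthogonal matrices therefore cover Fourier sampling.

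### 2.1 Recovery algorithms

We seek a decoder $\Delta$ with the Sparse-Gen guarantee: for every $x\in\mathbb R^n$ and all admissible observations $y$,
$$\|x-\Delta(y)\|_2\le C\big(l^{-1/2}\sigma_{l,G}(x)+\epsilon\big).\tag{1}$$

**Variable-density sampling.** Our upper bounds draw rows $t_1,\dots,t_m$ independently from a probability vector $p$ with $p_t\ge1/(2n)$. Let $A$ have rows $F_{t_i}/\sqrt{mp_{t_i}}$, and put $y'_i=y_i/\sqrt{nmp_{t_i}}$. Then
$$\|Ax-y'\|_2\le\sqrt2\,\epsilon .\tag{2}$$
Whenever a stated number of rows exceeds $n$, we take each row once and use $A=F$.

**Arbitrary Fourier schemes.** Our lower bounds apply to a much weaker requirement than (1).

**Definition 1.** A *Fourier scheme with $m$ samples* is a randomized procedure that adaptively queries at most $m$ real frequencies $\theta$ and receives $\widehat x(\theta)+\xi(\theta)$. It is *$\kappa$-stable* for $S_{l,G}$ if, for every $x\in S_{l,G}$ and every fixed function $\xi$ with $|\xi|\le1$, its output is within Euclidean distance $\kappa$ of $x$ with probability at least $2/3$.

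The scheme may depend on $G$ and $l$. Any scheme satisfying (1) is $C$-stable.

## 3 The rigidity framework

An element of $U$ and a sparse vector can both be large and nearly cancel. The remainder need not resemble either of them, and it may be concentrated at a frequency that neither component gave us a reason to sample.

This can be made exact. Deleting row $t$ of an orthogonal matrix leaves a kernel spanned by $F_t$. For a linear generator, the differences of points of $S_{l,G}$ form the cone $U+\Sigma_{2l}$. Thus row $t$ is indispensable precisely when $F_t\in U+\Sigma_{2l}$. Applying this to every row proves the following.

**Proposition 1.** *For an orthogonal matrix $F$, these statements are equivalent:*

1. *For some linear generator with $k$ latent variables, no proper subset of the rows of $F$ is injective on $S_{l,G}$.*
2. *$F$ is the sum of a matrix of rank at most $k$ and a matrix with at most $2l$ nonzero entries in each row.*

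The second statement says that $F$ is not *rigid*, in the row-wise form of the notion of Valiant (1977). To handle adaptive and off-grid sampling, we need signals that are hard to see at all real frequencies.

**Definition 2.** Vectors $f_1,\dots,f_N\in\mathbb C^n$ form an *$(N,M,\kappa)$-hidden family* if $\|f_j\|_2\ge3\kappa$ for every $j$, and for each $\theta$ at most $M$ indices satisfy $|\widehat f_j(\theta)|>1$.

Upper bounds require a density that controls all possible remainders together. For a set $\mathcal K$ of unit vectors, define the seminorm $\|g\|_{\mathcal K}=\sup_{f\in\mathcal K}|\langle Ff,g\rangle|$. Let $\zeta$ be a vector of independent uniform signs, and let $\odot$ denote the entrywise product.

**Definition 3.** A density $p$ *dominates $\mathcal K$ at cost $D$* if
$$\mathbb E\|\zeta\odot\alpha\|_{\mathcal K}\le\Big(D\sum_tp_t\alpha_t^2\Big)^{1/2}\qquad\text{for all }\alpha\in\mathbb R^n .$$

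For linear generators, we decode by solving the convex program
$$\min_{z,\nu}\|W\nu\|_1\quad\text{subject to}\quad\|A(Bz+\nu)-y'\|_2\le\sqrt2\,\epsilon\tag{3}$$
and returning $Bz+\nu$. The diagonal matrix $W$ depends only on $U$ and $l$. It lowers the penalty on coordinates where the generator can imitate a sparse vector.

## 4 Theoretical Analysis

Proofs appear in Appendix A. The first lemma turns a hidden family into a lower bound.

**Lemma 1.** *Let $V\subseteq\mathbb C^n$ be a subspace. Suppose each member of an $(N,M,\kappa)$-hidden family differs from an element of $V$ in at most $l$ coordinates. Then there is a real linear generator with $k\le2\dim V$ for which every $\kappa$-stable Fourier scheme for $S_{l,G}$ uses at least $N/(6M)$ samples.*

We construct two such families, one for a small latent dimension and one for a small number of deviations. They give our main result.

**Theorem 1.** *Fix $a,b\in(0,1)$ and $\tau\ge0$. There is $c>0$ such that, for all sufficiently large $n$:*

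1. *For some linear generator with $k\le n^a$ and some $l\le n^{b-c}$, every $n^\tau$-stable Fourier scheme uses at least $n^{\max(a,b)+c}$ samples.*
2. *For some linear generator with $k\le n^a$ and some $l\le n^{1-c}$, every $n^\tau$-stable Fourier scheme uses at least $cn/\log n$ samples.*

A coordinate vector has only $O(\log n)$ nonzero Haar wavelet coefficients. Hence the theorem also holds, with a smaller $c$, for deviations that are sparse in that basis. The end of Appendix A.2 gives the extension to images.

We turn to upper bounds. A dominating density needs a number of samples that is nearly linear in its cost.

**Lemma 2.** *Suppose $p$ dominates $\mathcal K$ at cost $D$, and $CD\log^3n\le m\le n$. With probability at least $0.9$, we have $\|Af\|_2\ge1/2$ for every $f\in\mathcal K$.*

**Theorem 2.** *Let $F$ be orthogonal with coherence $\mu$, and let $G$ be any linear generator. There are weights $W$ and*
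$$m=O\big((kl+\mu^2l\log n)\log^3n\big)$$
*rows of $F$ such that, for every $x$ and all admissible observations, program (3) has error at most $\max\{l^{-1/2}\sigma_{l,G}(x),\,6\epsilon\}$.*

Thus the loss relative to $k+l$ is at most $\min(k,l)$, up to logarithms. Combining the two theorems gives a complete classification of exponents.

**Corollary 1.** *Let $a,b\in[0,1]$, $k=\lceil n^a\rceil$ and $l=\lceil n^b\rceil$. Guarantee (1) is attainable for every linear generator from $n^{\max(a,b)+o(1)}$ Fourier samples if and only if $\min(a,b)=0$ or $\max(a,b)=1$.*

One might suspect that any fixed basis fails against a generator chosen with knowledge of it. Our last theorem shows otherwise.

An *architecture* is a feedforward network with $k$ inputs, $n$ outputs, $d$ layers and polynomially many units in $n$. Each unit applies either the identity or a ReLU to an affine function of the preceding layer. All weights and biases are fixed affine functions of a parameter $\vartheta\in\mathbb R^P$, so weight sharing is allowed. Constants may depend on the exponent bounding the number of units.

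**Theorem 3.** *Fix an architecture and draw a uniformly random orthogonal matrix $F$. With probability at least $1-1/n$, the following holds simultaneously for all $\vartheta$ and $l$. There are*
$$m=O\Big(\big(l+d(k+P/n)\big)\log^6n\Big)$$
*rows of $F$ and a decoder satisfying (1) for $G_\vartheta$. In particular, $O((k+l)\log^6n)$ rows suffice for every linear generator.*

The last assertion is the case $d=1$, $P=nk$. A term of order $P/n$ is unavoidable. A network with one input and $h\le n$ hidden units has $O(hn)$ parameters and can trace a polygonal path from the origin through any $h$ rows of $F$. None of those rows can then be omitted.

The rows and decoder in Theorem 3 depend on the generator, and we do not claim that they can be computed efficiently.

The random basis has coherence of order $\sqrt{\log n}$, slightly worse than the Fourier basis. Yet its worst-case sample complexity is smaller by a power of $n$. Coherence of the measurement basis therefore cannot determine the cost of sparse deviations.

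## 5 A Worked Example

The Walsh–Hadamard basis gives a noiseless example with explicit exponents. The computation is the interpolation argument of Alman and Williams (2017).

**Setup.** Let $n=2^d$ and identify coordinates with $u\in\{0,1\}^d$. Let $U$ consist of the polynomials in $u$ of degree at most $d/3$. This space is spanned by $k\le n^{H(1/3)}\le n^{0.92}$ of the measurement patterns, so those $k$ patterns recover it exactly. Put $l=\lceil n^{0.92}\rceil$.

**Results and Discussion.** Every pattern is proportional to $(-1)^{X(u)}$, where $X(u)=\sum_{i\in I}u_i$ for some set $I$. Interpolate $(-1)^X$ on the integers within $d/6$ of $|I|/2$. The result is an element of $U$. By Hoeffding's inequality, it differs from the pattern in at most $2ne^{-d/18}\le2l$ coordinates.

By Proposition 1, all $n$ patterns are needed to recover $S_{l,G}$. In contrast, $O(n^{0.92}\log n)$ Gaussian measurements suffice.

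Proposition 1 also explains the difficulty of improving Theorem 2. Suppose that $O((kl)^{1-c})$ Walsh–Hadamard samples always sufficed when $k=l$, for some $c\in(0,1)$. Taking $k=l=\lfloor n^{(1+c)/2}\rfloor$ would show that rank $k$ cannot be reached with $2l$ changes per row. This would improve by a power of $n$ the bound of order $n/k$ due to Kashin and Razborov (1998). To our knowledge, no such improvement is known.

## 6 Related Work

Dhar et al. (2018) introduced the model and proved its mixed-norm guarantee for Gaussian matrices. Hegde (2018) analyzed an iterative decoder under incoherence between the generator and the sparsity basis. Such an assumption excludes the cancellations studied here.

Generative priors with subsampled unitary measurements were studied by Berk et al. (2022; 2023), Adcock et al. (2023) and Plan et al. (2025). Their bounds depend on a coherence or variation parameter of the model class. Our results concern what happens when two individually well-behaved classes are added. Random sign modulation gives Gaussian-like guarantees for a set fixed before the signs are drawn (Oymak et al., 2018). Theorem 3 instead draws the basis first and covers every setting of the network parameters.

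Our lower bounds build on known non-rigidity phenomena. Alman and Williams (2017) discovered non-rigidity of the Walsh–Hadamard matrix. Dvir and Liu (2020) established it for Fourier matrices and their tensor powers. Malykhin (2024) approximated the trigonometric system in measure by very low-dimensional spaces, which is the closest precedent for our first construction. Sinai (2026) and Malykhin (2026) obtained further approximation results, the latter also using tensor powers of a large fixed Fourier matrix.

We prove the variants of the polynomial method that we need, but do not present non-rigidity itself as a contribution. What is new on this side is its connection to sensing, and the hidden families that give adaptive, off-grid lower bounds at every pair of exponents.

The weights in (3) come from Cohen et al. (2015). Kelner et al. (2024) used diagonal rescaling to repair the Lasso for correlated Gaussian designs. Lemma 2 rests on Srebro et al. (2010). The proof of Theorem 3 combines a robust form of the rigidity of generic matrices with a change of density in the spirit of Maurey–Nikishin factorization. Its count of activation patterns follows Bartlett et al. (2019).

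## 7 Conclusion and Future Work

The additive cost of a generative prior and a sparse deviation depends on the instrument. For linear generators, it holds in a generic basis and fails for Fourier sampling throughout the interior of the exponent range. The product of the two costs always suffices for Fourier sampling, up to logarithms.

We have not determined the exact worst-case Fourier exponent. For $a,b\in(0,1)$, it is strictly greater than $\max(a,b)$ and at most $\min(1,a+b)$. The constants in Theorem 1 are small, so the theorem rules out a general guarantee without predicting failure at practical image sizes. It remains open whether trained generators exhibit these cancellations, and whether a basis with a fast transform can satisfy Theorem 3.

## A Proofs of theoretical results

### A.1 Lemma 1

Let $U=\{\operatorname{Re}v:v\in V\}$. This real subspace has dimension at most $2\dim V$ and also contains all imaginary parts.

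Let $x_j$ be whichever of $\operatorname{Re}f_j$ and $\operatorname{Im}f_j$ has larger norm. Then $x_j\in U+\Sigma_l$ and $\|x_j\|_2>2\kappa$. Moreover,
$$|\widehat x_j(\theta)|\le\max\{|\widehat f_j(\theta)|,|\widehat f_j(-\theta)|\}.$$
Each frequency therefore belongs to at most $2M$ of the sets $E_j=\{\theta:|\widehat x_j(\theta)|>1\}$.

Run a $\kappa$-stable scheme with every answer equal to zero. Its output has norm at most $\kappa$ with probability at least $2/3$. By averaging, there is a $j$ for which this run queries $E_j$ with probability at most $2Mm/N$.

Now use the same random choices on the signal $x_j$, with noise $-\widehat x_j$ outside $E_j$ and zero noise on $E_j$. The two runs agree until $E_j$ is queried. With probability at least $2/3-2Mm/N$, the second run thus outputs a vector of norm at most $\kappa$, which is farther than $\kappa$ from $x_j$. Stability forces $2/3-2Mm/N\le1/3$. ∎

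### A.2 Theorem 1

Both constructions use a window. Let $w$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,s-1\}$. It is supported in $[0,rs)$. Cauchy–Schwarz and the geometric sum formula give
$$\|w\|_1=1,\qquad\|w\|_2\ge(rs)^{-1/2},\qquad|\widehat w(\theta)|\le\min\{1,(2s|\theta|_{\mathbb T})^{-r}\}.\tag{4}$$
In particular, $|\widehat w(\theta)|\le2^{-r}$ when $|\theta|_{\mathbb T}\ge1/s$.

**Small latent dimension.** Choose $\delta\in(0,1/2)$ with $H(\delta)<a$, and set
$$\Lambda=\frac{\tau+1}{b},\qquad\gamma=\frac\delta e\,2^{-\Lambda/\delta},\qquad c_0=\frac{2\gamma^2}{\pi^2\log2}.$$
Fix $\beta\in(b,1]$. Put $d=\lfloor\beta\log_2n\rfloor$ and $L=2^d$, so that $n^b\le L\le n^\beta$ for large $n$. All vectors below are supported on $0\le u<L$. Write $u=\sum_{i<d}2^iu_i$ in binary.

Let $\mathcal P$ be the space of complex polynomials in these bits of degree at most $J=\lfloor\delta d\rfloor$. Its dimension is at most $L^{H(\delta)}$.

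For a frequency $\omega$, choose $\phi_i\in[-\pi,\pi]$ congruent to $2\pi2^i\omega$ modulo $2\pi$. Then
$$\chi(\omega u)=c_\omega e^{\mathrm iX(u)},\qquad X(u)=\sum_i\phi_i(u_i-\tfrac12),\qquad|c_\omega|=1 .$$
By Hoeffding's inequality, the number of $u$ with $|X(u)|>\gamma d$ is at most
$$2L\exp(-2\gamma^2d/\pi^2)=2L^{1-c_0}.$$
On these exceptional coordinates define $g_\omega(u)=\chi(\omega u)$. Elsewhere define
$$g_\omega(u)=c_\omega\sum_{j=0}^J\frac{(\mathrm iX(u))^j}{j!}.$$
Thus $g_\omega$ differs from an element of $\mathcal P$ in at most $2L^{1-c_0}$ coordinates. Since $J+1>\delta d$, Taylor's theorem gives, for every $u<L$,
$$|g_\omega(u)-\chi(\omega u)|\le\Big(\frac{e\gamma d}{J+1}\Big)^{J+1}\le2^{-\Lambda d}\le n^{-\tau-1}.\tag{5}$$

Take the window with $r=\lceil(\tau+1)\log_2n\rceil$ and $s=\lfloor L/r\rfloor$. For $0\le j<s$, put
$$f_j=6n^{\tau+1/2}\,w\odot g_{j/s}.$$
Since $|g_\omega|\ge1/2$, (4) gives $\|f_j\|_2\ge3n^\tau$. If $|\theta-j/s|_{\mathbb T}\ge1/s$, then (4) and (5) give
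$$|\widehat f_j(\theta)|\le6n^{\tau+1/2}(2^{-r}+n^{-\tau-1})\le1 .$$
For each $\theta$, this covers all but at most two indices $j$. We have an $(s,2,n^\tau)$-hidden family.

Apply Lemma 1 with $V=w\odot\mathcal P$. It yields
$$k\le2n^{H(\delta)}\le n^a,\qquad l\le2n^{\beta(1-c_0)},\qquad m\ge s/12=\Omega(n^\beta/\log n).$$
Taking $\beta=1$ proves part 2. Taking $\beta>b$ with $\beta(1-c_0)<b$ proves part 1 when $b\ge a$.

**Few deviations.** Now set $\gamma=b/2$. We first decompose $\Phi^{\otimes d}$, where $\Phi=(q^{-1/2}\chi(uv/q))_{u,v\in\mathbb Z_q}$ and $q,d$ are arbitrary.

The matrix $\Phi$ is unitary and $\Phi^4=I$. Write $\Phi=\sum_{j=0}^3\mathrm i^j\Pi_j$ using its spectral projections. Let $K_i$ act as $\sum_jj\Pi_j$ on tensor factor $i$ and as the identity on the others. Put $K=\sum_iK_i$, so that $\Phi^{\otimes d}=\mathrm i^K$.

The eigenvalue of $K$ at a uniformly random element of a product eigenbasis is a sum of $d$ independent variables in $\{0,1,2,3\}$. Let $Q$ be a polynomial of degree at most $\gamma d$ that agrees with $j\mapsto\mathrm i^j$ on the integers within $\gamma d/2$ of the mean. By Hoeffding's inequality,
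$$\operatorname{rank}\big(\Phi^{\otimes d}-Q(K)\big)\le2\rho^d,\qquad\rho=qe^{-\gamma^2/18}.\tag{6}$$
Each monomial in the expansion of $Q(K)$ acts on at most $\gamma d$ factors. Hence $Q(K)$ vanishes between indices at Hamming distance greater than $\gamma d$. Each of its columns has at most $2^dq^{\gamma d}$ nonzero entries.

Next we fix the parameters. Put $r=\lceil\log^4q\rceil$, $\eta=(\log q)^{-2}$ and $R=2qr$. Choose a constant $q$ large enough that $\eta\le1/2$ and
$$R\le\rho^{1/a},\qquad4rq^\gamma\le\rho^b,\qquad2^{H(\eta)}q^\eta\le e^{\gamma^2/36},\qquad2^{r\eta}\ge\rho^{(\tau+1)/a}.\tag{7}$$
This is possible because $a<1$, $\gamma<b$, $\eta\log q\to0$ and $r\eta\ge\log^2q$. Let $d$ be the largest integer with $4\rho^d\le n^a$. Then $\rho^d=\Theta(n^a)$ and $R^d\le n$.

Use the window with this $r$ and $s=2q$. Write $0\le u<R^d$ in base $R$, with digits $u_i$. Define a linear map $\mathcal E:\mathbb C^{\mathbb Z_q^d}\to\mathbb C^n$ by
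$$(\mathcal Eh)(u)=h(u_0\bmod q,\dots,u_{d-1}\bmod q)\prod_iw(u_i),$$
with value zero for $u\ge R^d$. It enlarges supports by a factor of at most $(2r)^d$.

For $v\in\mathbb Z_q^d$, applying $q^{d/2}\mathcal E$ to column $v$ of $\Phi^{\otimes d}$ gives
$$g_v(u)=\prod_iw(u_i)\chi(u_iv_i/q).$$
Let $V$ be the image under $\mathcal E$ of the column space of the matrix in (6). Each $g_v$ differs from an element of $V$ in at most $(4rq^\gamma)^d\le n^{ab}$ coordinates. Also $\|g_v\|_2\ge R^{-d/2}\ge n^{-1/2}$, and
$$\widehat g_v(\theta)=\prod_i\widehat w(R^i\theta-v_i/q).$$

Fix $\theta$. For each $i$, at most one residue $v_i^*$ satisfies $|R^i\theta-v_i^*/q|_{\mathbb T}<1/(2q)$. If none does, choose $v_i^*$ arbitrarily. Whenever $v$ and $v^*$ differ in at least $\eta d$ positions, (4) and (7) give
$$|\widehat g_v(\theta)|\le2^{-r\eta d}=O(n^{-\tau-1}).$$
The number of other $v$ is at most $(2^{H(\eta)}q^\eta)^d\le e^{\gamma^2d/36}$.

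For large $n$, the vectors $3n^{\tau+1/2}g_v$ therefore form a $(q^d,e^{\gamma^2d/36},n^\tau)$-hidden family. Lemma 1 yields
$$k\le4\rho^d\le n^a,\qquad l\le n^{ab},\qquad m\ge\tfrac16\rho^de^{\gamma^2d/36}=n^{a+\Omega(1)}.$$
Since $ab<b$, this proves part 1 when $a\ge b$. ∎

**Images.** On a square grid with $n$ pixels, round $d$ down to an even number and assign half the digits to each axis. In the first construction, the phase is still a sum of $d$ bit terms. A product window with $s=\lfloor\sqrt L/r\rfloor$ gives $N=s^2$ and $M=4$. In the second construction, each factor of $\widehat g_v$ uses the frequency of its own axis, and the count is unchanged. Thus part 1 holds as stated, and part 2 holds with $cn/\log^2n$.

### A.3 Lemma 2

We use Theorem 1 of Srebro et al. (2010), specialized to squared loss with zero labels and simplified by the arithmetic–geometric mean inequality.

**Fact 1.** *Let $\mathcal H$ be a class of real functions with $h^2\le D$. Define*
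$$\mathcal R_m=\sup_{t_1,\dots,t_m}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_i\zeta_ih(t_i)\Big|.$$
*For an i.i.d. sample of size $m\ge3$, with probability at least $0.9$, every $h\in\mathcal H$ satisfies*
$$\mathbb Eh^2\le\frac2m\sum_ih(t_i)^2+C\big(\mathcal R_m^2\log^3m+D/m\big).$$

Apply this to $h_f(t)=\langle F_t,f\rangle/\sqrt{p_t}$ for $f\in\mathcal K$. The mean square of $h_f$ is 1, and its empirical mean square is $\|Af\|_2^2$. Taking $\alpha$ supported on one coordinate in Definition 3 gives $h_f^2\le D$.

For any sequence $t_1,\dots,t_m$, put $g_t=p_t^{-1/2}\sum_{i:t_i=t}\zeta_i$. The coordinates of $g$ are independent and symmetric, so multiplying them by fresh signs does not change the law of $g$. Definition 3 and Jensen's inequality give
$$\mathbb E\|g\|_{\mathcal K}\le\mathbb E\Big(D\sum_tp_tg_t^2\Big)^{1/2}\le\sqrt{Dm}.$$
Hence $\mathcal R_m^2\le D/m$. With a sufficiently large constant in the lemma, Fact 1 gives $1\le2\|Af\|_2^2+1/2$. ∎

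### A.4 Theorem 2 and Corollary 1

**Fact 2** (Cohen et al., 2015, Lemma 1). *Let $\dim U\le k$ and $\lambda>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $k/\lambda$ of them different from 1, such that the orthogonal projection onto $WU$ has all diagonal entries at most $\lambda$.*

**Sampling.** Apply Fact 2 with $\lambda=1/(16l)$. Let $\Pi$ be the resulting projection and let $T=\{u:W_{uu}\ne1\}$. Choose a nonzero subspace $V$ of dimension at most $17kl$ containing $U$ and all vectors supported on $T$. Write $\Pi_V$ for its orthogonal projection. Define
$$\mathcal K=\{v+w:\ \|v+w\|_2=1,\ v\in V,\ \|w\|_2\le3,\ \|w\|_1\le8\sqrt l\},$$
$$p_t=\frac1{2n}+\frac{\|\Pi_VF_t\|_2^2}{2\dim V}.$$
In the definition of $\mathcal K$ we have $\|v\|_2\le4$. Consequently,
$$\|g\|_{\mathcal K}\le4\|\Pi_VF^\top g\|_2+8\sqrt l\,\|F^\top g\|_\infty .$$

Let $g=\zeta\odot\alpha$ with $\sum_tp_t\alpha_t^2=1$. Then $\mathbb E\|\Pi_VF^\top g\|_2^2\le2\dim V$. Each coordinate of $F^\top g$ is a Rademacher sum of variance at most $2\mu^2$, so $\mathbb E\|F^\top g\|_\infty\le2\mu\sqrt{\log(2n)}$.

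Thus $p$ dominates $\mathcal K$ at cost $O(kl+\mu^2l\log n)$. Fix a sample satisfying Lemma 2.

**Decoding.** Program (3) is feasible by (2). Its minimum is attained: for a fixed value of $A(Bz+\nu)$ it is a linear program whose optimum is a seminorm of that value, and the allowed values form a compact set.

Put $\sigma=\sigma_{l,G}(x)$. Write $x=Bz+\nu$, where $\|\nu_{S^c}\|_1=\sigma$ for a set $S$ of size at most $l$. Let $(z',\nu')$ solve (3), and define
$$h=B(z'-z)+\nu'-\nu,\qquad g=W(\nu'-\nu).$$
The reconstruction error is $h$. Optimality gives $\|W\nu'\|_1\le\|W\nu\|_1$. The triangle inequality then yields $\|g_{S^c}\|_1\le\|g_S\|_1+2\sigma$, and so
$$\|g\|_1\le2\sqrt l\,\|g\|_2+2\sigma .\tag{8}$$
Every column of $\Pi$ has norm at most $1/(4\sqrt l)$, and $(I-\Pi)g=(I-\Pi)Wh$. Therefore
$$\|g\|_2\le\|h\|_2+\frac{\|g\|_1}{4\sqrt l}.\tag{9}$$
Together, (8) and (9) give $\|g\|_1\le4\sqrt l\,\|h\|_2+4\sigma$.

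If $\|h\|_2\le\sigma/\sqrt l$, we are done. Otherwise $\|g\|_1\le8\sqrt l\,\|h\|_2$, and (9) gives $\|g\|_2\le3\|h\|_2$. Since $W$ is the identity outside $T$, we have $h-g_{T^c}\in V$. Hence $h/\|h\|_2\in\mathcal K$, and
$$\|h\|_2\le2\|Ah\|_2\le4\sqrt2\,\epsilon\le6\epsilon .$$
This proves Theorem 2.

For Corollary 1, use the Hartley matrix. Theorem 2 handles $\min(a,b)=0$, and full sampling handles $\max(a,b)=1$. In all remaining cases, Theorem 1 with $\tau=1$ excludes (1). ∎

### A.5 Theorem 3

We use three standard results.

**Fact 3** (Warren, 1968; Goldberg & Jerrum, 1995). *A list of $M\ge1$ real polynomials of degree at most $r\ge1$ in $v$ variables realizes at most $(8erM)^v$ sign vectors in $\{-,0,+\}^M$.*

**Fact 4** (Meckes, 2019, Theorem 5.17). *If $Z$ is 1-Lipschitz on $SO(n)$ in the Frobenius norm, then under the uniform distribution $\Pr[Z\ge\mathbb EZ+u]\le e^{-(n-2)u^2/24}$.*

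**Fact 5** (Foucart & Rauhut, 2013, Theorem 12.31). *Consider $n$ functions that are orthonormal under a probability measure and bounded by $K$. Evaluate them at $m\ge CK^2l\log^4n$ independent points and divide by $\sqrt m$. With probability at least $0.9$, the resulting matrix satisfies $\|Aw\|_2\le2\|w\|_2$ for all $w\in\Sigma_l$.*

Put $\Gamma=l+d(k+P/n)$. We may assume $4l\le n$, since otherwise full sampling suffices. Let $\mathcal K_\vartheta$ be the set of normalized nonzero vectors in
$$S_{G_\vartheta}-S_{G_\vartheta}+\Sigma_{4l}.$$
The next lemma shows that no parameter value lets this set correlate strongly with many rows of a random basis.

**Lemma 3.** *For a uniformly random orthogonal matrix $Q$, with probability at least $1-n^{-5n}$,*
$$\sup_\vartheta\sum_t\sup_{f\in\mathcal K_\vartheta}\langle Q_t,f\rangle^2\le D_0:=C\Gamma\log n .$$

*Proof.* We discretize all tuples $(f_t)_{t<n}$ with
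$$f_t=g_t/\|g_t\|_2,\qquad g_t=G_\vartheta(z_t)-G_\vartheta(z_t')+\nu_t\ne0,\qquad\nu_t\in\Sigma_{4l}.$$
The parameter $\vartheta$ is common to the whole tuple. There are at most $n^{4ln}$ choices of sets of size $4l$ containing the supports of the $\nu_t$.

Consider the activation patterns at the $2n$ inputs. Once the earlier layers' patterns are fixed, the preactivations of a layer are polynomials of degree at most $d+1$ in the $P+2nk$ variables $\vartheta,z_t,z_t'$. Both their number and their degree are polynomial in $n$. Applying Fact 3 to each layer gives at most $n^{O(d(P+nk))}$ patterns in total.

Fix the supports and a pattern. All coordinates of the $g_t$ are then polynomials of degree at most $d+1$ in $P+2nk+4ln$ variables. Apply Fact 3 again to
$$g_{t,u}\,g_{t,u'}-\lambda\|g_t\|_2^2,\qquad 0\le t,u,u'<n,\quad\lambda\in n^{-2}\mathbb Z\cap[-1,1].$$
Altogether, the tuples fall into $n^{O(n\Gamma)}$ classes, which do not depend on $Q$.

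For two tuples in one class, the matrices $f_tf_t^\top$ differ by at most $n^{-2}$ in each entry, and hence by at most $1/n$ in operator norm. Their values of $\sum_t\langle Q_t,f_t\rangle^2$ thus differ by at most 1.

Choose a representative of each class. For a fixed representative, the function
$$Z(Q)=\Big(\sum_t\langle Q_t,f_t\rangle^2\Big)^{1/2}$$
is 1-Lipschitz in the Frobenius norm, and $\mathbb EZ^2=1$. Negating a row leaves it unchanged, so it has the same law on $O(n)$ and $SO(n)$. Apply Fact 4 with $u^2$ a sufficiently large multiple of $\Gamma\log n$, and take a union bound over the representatives. ∎

Lemma 3 controls individual rows. To obtain a dominating density, we must also control random signed sums of rows. We do so by applying the lemma to a family of rotations of $F$.

**Partitions.** Call a partition of the row indices *admissible* if every block has size a power of two. Given such a partition and a sign vector $\zeta$, let $O$ first multiply by $\zeta$ and then apply the normalized Walsh–Hadamard matrix on each block, with indices in increasing order.

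There are at most $(2n)^n$ such matrices, and each $OF$ is uniformly distributed. With probability at least $1-1/n$, Lemma 3 holds for all $OF$ and all $l$, and also $\mu^2\le8\log n$. For the last assertion we use the spherical tail bound $\Pr[|F_{tu}|>r]\le2e^{-nr^2/2}$. Fix $F$ with these properties.

Fix any $\vartheta$ and $l$. Write $\mathcal K=\mathcal K_\vartheta$ and
$$\psi(I)=\mathbb E\|\zeta\odot\mathbf 1_I\|_{\mathcal K}^2 .$$
Lemma 3 for $OF$ says that $\sum_t\|O_t\|_{\mathcal K}^2\le D_0$. For uniform $\zeta$, each row of $O$ in block $I$ is distributed as $|I|^{-1/2}\zeta\odot\mathbf 1_I$. Averaging over $\zeta$ shows that every admissible partition satisfies
$$\sum_I\psi(I)\le D_0.\tag{10}$$

**The density.** Build an admissible partition greedily. Among the remaining indices, remove a set $I$ of power-of-two size that maximizes $\psi(I)/|I|$. Assign this ratio to $\lambda_t$ for every $t\in I$. By (10), $0<\sum_t\lambda_t\le D_0$. Set
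$$p_t=\frac1{2n}+\frac{\lambda_t}{2\sum_u\lambda_u},$$
so that $\lambda_t\le2D_0p_t$.

Any set $J$ of power-of-two size was a candidate when its first element was removed. Therefore $\psi(J)\le|J|\max_{t\in J}\lambda_t$. An arbitrary $J$ can be split according to the binary expansion of its size. The triangle inequality and a geometric sum then give
$$\mathbb E\|\zeta\odot\mathbf 1_J\|_{\mathcal K}\le4\Big(2D_0|J|\max_{t\in J}p_t\Big)^{1/2}.\tag{11}$$

Now suppose $\sum_tp_t\alpha_t^2=1$, and put $\beta_t=\max\{1,|\alpha_t|\}$. Then $\beta_t\le\sqrt{2n}$ and $\sum_tp_t\beta_t^2\le2$. Split the indices into $O(\log^2n)$ classes, within each of which both $p_t$ and $\beta_t$ vary by a factor of at most two.

The function $\alpha\mapsto\mathbb E\|\zeta\odot\alpha\|_{\mathcal K}$ is convex and even in each coordinate, so it is nondecreasing in each $|\alpha_t|$. By (11), the part of $\alpha$ on a class $J$ contributes at most
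$$16\Big(D_0\sum_{t\in J}p_t\beta_t^2\Big)^{1/2}.$$
Summing over classes and applying Cauchy–Schwarz gives $\mathbb E\|\zeta\odot\alpha\|_{\mathcal K}\le C\sqrt{D_0}\log n$. Hence $p$ dominates $\mathcal K$ at cost $O(\Gamma\log^3n)$.

**Recovery.** Draw $m=\lceil C\Gamma\log^6n\rceil$ rows from $p$. The functions $t\mapsto F_{tu}/\sqrt{p_t}$ are orthonormal under $p$ and bounded by $\sqrt2\mu$. Lemma 2 and Fact 5 therefore hold together with probability at least $0.8$. Fix such a sample. Splitting any vector into blocks of $l$ entries in decreasing order of magnitude gives
$$\|Aw\|_2\le2\big(\|w\|_2+l^{-1/2}\|w\|_1\big).\tag{12}$$

The decoder returns a vector $x'$ satisfying $\|Ax'-y'\|_2\le\sqrt2\epsilon$ whose value of $\sigma_{l,G}$ is within $\epsilon$ of the infimum over such vectors. Put $\sigma'=\sigma_{l,G}(x)+2\epsilon$. By (2), each of $x$ and $x'$ is a point of $S_{l,G}$ plus a residual of $\ell_1$ norm at most $\sigma'$.

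Move the $l$ largest entries of each residual into its sparse part. The remaining entries have magnitude at most $\sigma'/l$, so each remaining residual has $\ell_2$ norm at most $\sigma'/\sqrt l$. Thus $x-x'=f+w$, where
$$f\in S_G-S_G+\Sigma_{4l},\qquad\|w\|_1\le2\sigma',\qquad\|w\|_2\le2\sigma'/\sqrt l .$$
Lemma 2 and (12) now give
$$\|x-x'\|_2\le2\|Af\|_2+\|w\|_2\le2\|A(x-x')\|_2+2\|Aw\|_2+\|w\|_2\le6\epsilon+\frac{18\sigma'}{\sqrt l}.$$
This is (1). ∎
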